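# A note on Doeblin's argument and geometric ergodicity under roundoff error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breyer, Roberts, and Rosenthal (2000) state that geometric ergodicity survives small relative roundoff errors if the drift function is regular enough. As printed, their theorem is false. Its proof tacitly requires that the small set remain small, and the chain remain aperiodic, after rounding. Under these two conditions we give a short, self-contained proof, with the original bound on the error. Examples show that neither condition can be omitted.

## 1. Introduction.

A simulated Markov chain is rounded at every step, and one would like to know that it still converges geometrically. This note gives an elementary proof of a result of that kind.

Let $P$ be a Markov kernel on a Borel subset $\mathcal X$ of a normed space. We call $P$ *geometrically ergodic* if it has a stationary distribution $\pi$ with

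$$\|P^n(x,\cdot)-\pi\|\le M(x)\rho^n,\qquad x\in\mathcal X,\quad n\ge 0,$$

for some $\rho<1$ and some finite function $M$. Here $\|\mu_1-\mu_2\|=\sup_A|\mu_1(A)-\mu_2(A)|$. A set $C$ is *small* for $P$ if $P^{n_0}(x,\cdot)\ge\epsilon\nu$ for all $x\in C$, for some $n_0\ge1$, $\epsilon>0$ and probability measure $\nu$. All sets and functions are measurable, and $\mu(V)$ means $\int V\,d\mu$.

Roberts, Rosenthal, and Schwartz (1998) studied uniformly bounded roundoff errors. Breyer, Roberts, and Rosenthal (2000) treated relative errors, in the following setting. The original chain satisfies the drift condition

$$PV\le\lambda V+b\,\mathbf 1_C, \tag{1}$$

where $V:\mathcal X\to[1,\infty)$, $0<\lambda<1$ and $0<b<\infty$. The rounded chain has kernel

$$Q(x,A)=P(x,h^{-1}(A)), \tag{2}$$

where $h:\mathcal X\to\mathcal X$ satisfies

$$\|h(x)-x\|\le\delta\|x\|. \tag{3}$$

For some $K>0$, the drift function satisfies

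$$V(z)\le(1+\delta K)V(y)\qquad\text{whenever }\|z-y\|\le\delta\|y\|. \tag{4}$$

Finally $\delta<K^{-1}(\lambda^{-1}-1)$, that is,

$$\gamma:=(1+\delta K)\lambda<1. \tag{5}$$

Their Theorem 2 asserts that if (1)–(5) hold, $P$ is geometrically ergodic, and $C$ is small for $P$, then $Q$ is geometrically ergodic. They derive a drift condition for $Q$ and appeal to the drift criterion for geometric ergodicity (see Meyn and Tweedie, 1993, Theorem 15.0.1). That criterion needs $C$ to be small *for $Q$*, and needs $Q$ to be aperiodic. Neither property follows from the hypotheses, and the printed statement is false (Section 5). We therefore prove it with these two requirements made explicit. The threshold (5) is unchanged, the minorization may take any number of steps, and nothing more is asked of $V$.

The drift condition for $Q$ takes one line. The real work lies in the drift criterion, which is traditionally proved by splitting and renewal theory. The simplest proofs we know are those of Hairer and Mattingly (2011) and Cañizo and Mischler (2021, Section 3). To apply either here, one first shows that large sublevel sets of $V$ are small; see Attali (2026) for a recent use of this route. One then tunes a weighted norm and proves contraction in two separate cases. Alternatively, in the second proof of Cañizo and Mischler, one proves a local coupling lemma for signed measures and analyses a $2\times2$ system of inequalities for two norms.

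Our proof uses no sublevel sets, weighted norms, case distinctions or return times. It rests on one observation: after a fixed number of steps, all initial laws satisfying a suitable bound on $\mu(V)$ have a common component, and *the normalized remainder satisfies the same bound*. Doeblin's classical argument for uniformly ergodic chains then applies directly.

Several ingredients are borrowed. The drift computation (9) is Proposition 1 of Breyer et al. (2000). The use of the iterated drift inequality to find mass on $C$ appears in Hairer and Mattingly (2011, proof of Theorem 3.4). Cañizo and Mischler (2021, Lemma 3.1) also obtain a minorization from a moment bound. Repeated removal of a common component is familiar in dynamical systems (Lasota and Yorke, 1982), where it is also carried out within an invariant class of regular densities (Korepanov, Kosloff, and Melbourne, 2019). The simplification here comes from using a moment bound to define such a class.

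Section 2 states the two requirements, and Section 3 proves the theorem. Section 4 discusses when the requirements are necessary and when they are automatic. Section 5 gives the counterexamples.

**Remark.** Like the original theorem, ours concerns total variation distance. The weighted-norm proofs also give contraction in a stronger norm. We do not pursue this, or try to optimize the rate.

## 2. Small sets and aperiodicity after rounding.

The first requirement is that $C$ be small for $Q$: for some $r\ge1$, $\epsilon>0$ and probability measure $\nu$,

$$Q^r(x,\cdot)\ge\epsilon\nu,\qquad x\in C. \tag{6}$$

The second is aperiodicity, in its usual arithmetic form (cf. Douc et al., 2018, Section 9.3):

$$\gcd E=1,\qquad\text{where } E=\Big\{n\ge1:\ \inf_{x\in C}Q^n(x,C)>0\Big\}. \tag{7}$$

The set $E$ is closed under addition, so under (7) it contains all large integers. Also $Q^{n+r}(x,\cdot)\ge Q^n(x,C)\,\epsilon\nu$ by (6). Hence for every sufficiently large $j$ there is $\epsilon_j>0$ with

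$$Q^j(x,\cdot)\ge\epsilon_j\nu,\qquad x\in C. \tag{8}$$

## 3. Geometric ergodicity of the rounded chain.

Assume (1)–(5), and put $B=(1+\delta K)b/(1-\gamma)$. By (3) and (4), $V\circ h\le(1+\delta K)V$, so

$$QV=P(V\circ h)\le\gamma V+(1-\gamma)B\,\mathbf 1_C. \tag{9}$$

Iterating, and using $(1-\gamma)\sum_{k\ge0}\gamma^k=1$, we get for every probability measure $\mu$ and every $n\ge1$ that

$$1\le\mu Q^n(V)\le\gamma^n\mu(V)+B\max_{0\le k<n}\mu Q^k(C). \tag{10}$$

Let $\mathcal S$ be the set of probability measures $\mu$ with $\mu(V)\le 2B+1$. By (9), $\mu Q\in\mathcal S$ whenever $\mu\in\mathcal S$. By (10), $Q^t(x,\cdot)\in\mathcal S$ as soon as $\gamma^tV(x)\le1$. In particular, $\mathcal S$ is nonempty.

**Proposition 1.** Under (1)–(7), there are $N\ge1$ and $0<a\le\frac12$ such that every $\mu\in\mathcal S$ satisfies

$$\mu Q^N=a\nu+(1-a)\mu'\qquad\text{for some }\mu'\in\mathcal S. \tag{11}$$

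**Proof.** Choose $m$ with $\gamma^m(2B+1)\le\frac12$. Choose $N\ge m$ so that (8) holds for $N-m<j\le N$, and then $a\in(0,\frac12]$ with $a\le\epsilon_j/(2B)$ for these $j$.

Let $\mu\in\mathcal S$. By (10) with $n=m$, there is $k<m$ with $\mu Q^k(C)\ge1/(2B)$. Therefore

$$\mu Q^N\ge\mu Q^k(C)\,\epsilon_{N-k}\,\nu\ge a\nu .$$

So $\mu'=(\mu Q^N-a\nu)/(1-a)$ is a probability measure. By (10) with $n=N$,

$$\mu'(V)\le2\,\mu Q^N(V)\le2\big(\tfrac12+B\big),$$

so $\mu'\in\mathcal S$. ∎

**Theorem 2.** Suppose that (1)–(5) hold, that $C$ is small for $Q$ as in (6), and that $Q$ is aperiodic as in (7). Then $Q$ is geometrically ergodic. More precisely, it has a stationary distribution $\widetilde\pi$, and for some $c<\infty$ and $\rho<1$,

$$\|Q^n(x,\cdot)-\widetilde\pi\|\le c\,V(x)\rho^n,\qquad x\in\mathcal X,\quad n\ge0. \tag{12}$$

**Proof.** Let $d_n\le1$ be the total variation diameter of $\mathcal SQ^n=\{\mu Q^n:\mu\in\mathcal S\}$. For $\mu_1,\mu_2\in\mathcal S$, the common term in (11) cancels:

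$$\mu_1Q^{N+n}-\mu_2Q^{N+n}=(1-a)(\mu_1'Q^n-\mu_2'Q^n).$$

Thus $d_{N+n}\le(1-a)d_n$, and so

$$d_n\le(1-a)^{\lfloor n/N\rfloor}\le2\rho^n,\qquad\text{where }\rho=\max\{\gamma,(1-a)^{1/N}\}.$$

The nonempty sets $\mathcal SQ^n$ decrease with $n$, and the space of probability measures is complete in total variation. Their closures therefore have a common point $\widetilde\pi$, and

$$\|\mu Q^n-\widetilde\pi\|\le2\rho^n,\qquad\mu\in\mathcal S.$$

Letting $n\to\infty$ in $\mu Q^{n+1}=(\mu Q^n)Q$ gives $\widetilde\pi=\widetilde\pi Q$.

Given $x$, let $t$ be the least positive integer with $\gamma^tV(x)\le1$. Taking $\mu=Q^t(x,\cdot)$ gives $\|Q^n(x,\cdot)-\widetilde\pi\|\le2\rho^{n-t}$ for $n\ge t$, and this bound is trivial for $n<t$. Since $\rho^{-t}\le\gamma^{-t}\le V(x)/\gamma$, we obtain (12) with $c=2/\gamma$. ∎

## 4. Connection with the original hypotheses.

Nothing in this section is needed for the proof above. We first show that (6) and (7) are largely forced by the conclusion.

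**Proposition 3.** Assume (1)–(5).

(a) If (6) holds and (7) fails, then $Q$ has a cycle: for some $d\ge2$ there are disjoint nonempty sets $D_i$, $i\in\mathbf Z/d\mathbf Z$, with $Q(x,D_{i+1})=1$ for $x\in D_i$. In particular, $Q$ is not geometrically ergodic.

(b) If $\mathcal X$ is separable and $Q$ is geometrically ergodic with $M$ bounded on $C$, then (6) holds.

**Proof.** (a) By (10), for every $x$ there is $n\ge0$ with $Q^n(x,C)>0$. Hence $\nu Q^n(C)>0$ for some $n$, and by (6) each such $n$ has $n+r\in E$. So $E$ is nonempty, and $d=\gcd E\ge2$. Put

$$D_i=\{x:\ Q^n(x,C)=0\text{ for all }n\ge0\text{ with }n+i\not\equiv0\ (\mathrm{mod}\ d)\}.$$

These sets are disjoint, because $C$ can be reached from every point. For $x\in D_i$, the identity $Q^{n+1}(x,C)=\int Q(x,dy)\,Q^n(y,C)$ gives $Q(x,D_{i+1})=1$. Moreover $\nu(D_r)=1$, so all the $D_i$ are nonempty. For $x\in D_0$, the sequence $Q^n(x,D_0)$ does not converge.

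(b) Let $\widetilde\pi$ be the stationary distribution. Convergence from every point makes $Q$ irreducible with respect to $\widetilde\pi$. For an irreducible chain with a countably generated $\sigma$-field, the state space is a countable union of small sets (Meyn and Tweedie, 1993, Proposition 5.2.4). So some set $D$ with $\widetilde\pi(D)>0$ is small for $Q$. For large $n$ we have $Q^n(x,D)\ge\widetilde\pi(D)/2$ for all $x\in C$. Following these $n$ steps by the minorization on $D$ gives (6). ∎

By (a), Theorem 2 also holds if aperiodicity is defined as the absence of cycles. By (a) and (b), when $\mathcal X$ is separable and $V$ is bounded on $C$, conditions (6) and (7) together are necessary and sufficient for (12).

The two conditions can often be read off from $P$.

**Corollary 4.** Assume (1)–(5). Then $Q$ is geometrically ergodic in each of the following cases.

(a) $P(x,\cdot)\ge\epsilon\nu_0$ for all $x\in C$, where $\epsilon>0$ and $\nu_0$ is a probability measure with $\nu_0(h^{-1}(C))>0$.

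(b) $\mathcal X=\mathbf R^d$, the set $C$ is bounded, and $P(x,dy)\ge f(x,y)\,dy$ for a positive continuous function $f$.

**Proof.** (a) We have $Q(x,\cdot)\ge\epsilon\,\nu_0\circ h^{-1}$ on $C$. This gives (6), and shows that $1\in E$.

(b) Enlarge $C$ to a closed ball of radius $R>0$ about the origin, which preserves (1). The minorization in (a) then holds with $\nu_0$ uniform on $C$. By (3), $h^{-1}(C)$ contains the ball of radius $R/(1+\delta)$ about the origin, so (a) applies. ∎

The density bound in (b) holds, for instance, for a Metropolis algorithm with nondegenerate Gaussian increments and a positive continuous target density.

## 5. Examples.

Roberts et al. (1998) already showed that roundoff can destroy ergodicity. The following examples show that it can do so under all the hypotheses of Theorem 2 of Breyer et al. (2000).

Fix a precision $p\ge1$. Let $h$ round to the nearest element of

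$$F=\{0\}\cup\{\pm(1+k2^{-p})2^\ell:\ k,\ell\in\mathbf Z,\ 0\le k<2^p\},$$

with ties broken towards zero. Then (3) holds with $\delta=2^{-p-1}$. We always take $\lambda=\frac12$, $b=2$ and $K=1$, so (5) holds. In the first two examples $P$ does not depend on $p$, so higher precision does not help.

**Example 1.** *Condition (7) cannot be omitted.* Let $\mathcal X=\mathbf R$ and $C=\{0,\frac13\}$. Let $P$ send both points of $C$ to $\frac13$, and every other point to $0$. The chain is absorbed at $\frac13$ within two steps, so it is geometrically ergodic. The set $C$ is small in one step for both $P$ and $Q$.

Put $V(0)=1$ and $V=2$ elsewhere. Then (1) holds. So does (4), since a relative error below $1$ preserves whether a number is zero. But $h(\frac13)$ is a nonzero dyadic rational, so it lies outside $C$. Started at $0$, the rounded chain alternates forever between $0$ and $h(\frac13)$.

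**Example 2.** *Condition (6) cannot be omitted.* Let $\mathcal X=\mathbf R$ and $Z\sim\mathcal N(1,1)$. Let $P(x,\cdot)$ be the law of $xe^Z$ if $x$ is a positive dyadic rational, and the law of $e^Z$ otherwise. The first step almost surely avoids the dyadic rationals, so $P^2(x,\cdot)$ is the law of $e^Z$ for every $x$. Thus $P$ is geometrically ergodic and $C=\mathbf R$ is small for $P$. Conditions (1), (4) and (7) hold with $V\equiv1$.

After one step, the rounded chain $X_n$ lies in $F\cap(0,\infty)$. From then on,

$$X_{n+1}=h(X_ne^{Z_n})\ge\tfrac12X_ne^{Z_n},$$

where the $Z_n$ are independent copies of $Z$. Since $1>\log2$, the strong law of large numbers gives $X_n\to\infty$ almost surely from every starting point. Hence $Q$ has no stationary distribution. It is nevertheless irreducible and aperiodic, since every positive element of $F$ can be reached from every state in one step.

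**Example 3.** *A Metropolis algorithm can also fail.* Take the uniform target on $\mathcal X=[1,2]$, with proposal increments uniform on $[-s,s]$, where $0<s<\delta$. Cut $\mathcal X$ into $n_0$ equal intervals of length at most $s/2$. From any point, the transition density is at least $1/(2s)$ on its own interval and the adjacent ones. So $P^{n_0}(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on the first interval.

Thus $C=\mathcal X$ is small for $P$, and (1) and (4) hold with $V\equiv1$. Theorem 2, with the identity in place of $h$, shows that $P$ is geometrically ergodic. However, the points of $F\cap[1,2]$ are $2\delta$ apart, so every move from one of them is rounded back. Each of these points is absorbing for $Q$.

## REFERENCES

J.-G. Attali (2026), A route to Harris ergodicity for non-Feller Markov kernels. arXiv:2606.23222.

L. Breyer, G.O. Roberts, and J.S. Rosenthal (2000), A note on geometric ergodicity and floating-point roundoff error. Technical Report No. 2004, Department of Statistics, University of Toronto.

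J.A. Cañizo and S. Mischler (2021), Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

R. Douc, E. Moulines, P. Priouret, and P. Soulier (2018), *Markov Chains*. Springer, Cham.

M. Hairer and J.C. Mattingly (2011), Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Progress in Probability **63**, 109–117. arXiv:0810.2777.

A. Korepanov, Z. Kosloff, and I. Melbourne (2019), Explicit coupling argument for non-uniformly hyperbolic transformations. *Proceedings of the Royal Society of Edinburgh A* **149**, 101–130.

A. Lasota and J.A. Yorke (1982), Exact dynamical systems and the Frobenius–Perron operator. *Transactions of the American Mathematical Society* **273**, 375–384.

S.P. Meyn and R.L. Tweedie (1993), *Markov Chains and Stochastic Stability*. Springer, London.

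G.O. Roberts, J.S. Rosenthal, and P.O. Schwartz (1998), Convergence properties of perturbed Markov chains. *Journal of Applied Probability* **35**, 1–11.
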